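# Maximising the Marginal Likelihood of Well-Conditioned Log-Concave Models with Nonparametric Layers Takes Quasi-Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting particle Langevin methods maximise the marginal likelihood of a smooth, jointly strongly log-concave model with polynomially many gradient evaluations. We ask whether this remains possible in deep models, where the parameter of each layer is an unrestricted function of the earlier latent variables. The problem becomes an alternation of $T$ maximisations and $T$ integrations, each of which preserves log-concavity and the bound $\kappa$ on the condition number. Normalise the strong convexity constant to one. For every fixed $\kappa>1$, total dimension $d$ and depth $(\kappa\log d)^2\le T\le d$, we show that the worst-case query complexity of estimating the first-layer parameter is $d^{\Theta(\log T)}$, at any root-mean-square accuracy between $d^{-1}$ and $d^{1/4}$. In particular, there is no polynomial algorithm at unrestricted depth, even for $\kappa=1.01$. The upper bound is attained by a multilevel particle algorithm, a variant of which is polynomial at fixed $\kappa$ when each layer interacts with boundedly many others. The lower bound embeds a secret sharing scheme in a nearly Gaussian density.

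## 1 Introduction

Latent variable models are commonly fitted by maximum marginal likelihood estimation (MMLE). For fixed data $y$, write $U(\theta,x)=-\log p_\theta(x,y)$. The task is to find

$$
\bar\theta_\star\in\arg\max_\theta\int e^{-U(\theta,x)}\,dx. \tag{1}
$$

Particle methods solve (1) by evolving the parameter together with $N$ copies of the latent variable [1, 2, 3]. Valsecchi Oliva and Akyildiz [4] analyse kinetic algorithms of this kind when $U$ is smooth and jointly strongly convex. Their guarantees are polynomial in the dimension, the inverse accuracy and the condition number $\kappa$. Log-concavity therefore makes one maximisation over one integral tractable.

In a deep model, the quantity to be learned at layer $t$ is a map $\vartheta_t$ of the latent variables $x_{<t}$ of the earlier layers. With no parametric restriction on these maps, the problem is

$$
\max_{\vartheta_1,\dots,\vartheta_T}\int \exp\Big(-U\big(\vartheta_1,x_1,\vartheta_2(x_1),x_2,\dots,\vartheta_T(x_{<T}),x_T\big)\Big)\,dx . \tag{2}
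$$

For example, $U=\frac12\sum_t|x_t-\theta_t|^2+\frac12|\theta|^2-\log p(y\mid\theta,x)$ describes Gaussian layers with means $\vartheta_t(x_{<t})$ and a ridge penalty on those means. We ask only for the optimal first-layer parameter, which is a vector, and again denote it by $\bar\theta_\star$. The case $T=1$ is (1).

One might expect (2) to be tractable. It can be solved by alternately integrating and maximising over the blocks, and every function met along the way is strongly convex with condition number at most $\kappa$. Both operations are very cheap when $\kappa\le2$: optimisation takes logarithmically many queries, and sampling to constant accuracy takes $d^{o(1)}$ [5]. However, replicating a latent block cools the variables outside its integral, whereas (2) also has maximisations inside integrals. The construction of [4] does not iterate, and we show that no polynomial algorithm can replace it.

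**Contributions.** Throughout, $U$ is $1$-strongly convex on $\mathbb R^d$, has a $\kappa$-Lipschitz gradient and has a known minimiser. Accuracy $\varepsilon$ refers to the root-mean-square error in $\bar\theta_\star$.

**(C1)** For every fixed $\kappa>1$, large $d$ and $(\kappa\log d)^2\le T\le d$, every randomised algorithm needs $d^{\Omega(\log T)}$ queries in the worst case to reach accuracy $d^{1/4}$ (Theorem 1).

**(C2)** We write the solution of (2) as the fixed point of a contraction built from stationary Langevin diffusions, and solve it by a multilevel particle algorithm (Theorem 2). For fixed $\kappa$ and $\varepsilon\ge 1/d$ it uses $d^{O(\log 2T)}$ queries, matching (C1). For growing $\kappa$ in the range of Theorem 1, the optimal exponent of $d$ is of order $\sqrt\kappa\log T$, up to a factor $\log\kappa$.

**(C3)** If each block interacts with at most $w$ blocks in a known pattern, then for fixed $\kappa$ and $\varepsilon\ge1/d$ the cost falls to $d^{O(\log 2w)}$, whatever the depth (Theorem 3). The superpolynomial cost thus requires dense interaction between layers.

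**(C4)** The hard instances also give a $d^{\Omega(\log d)}$ lower bound for minibatch methods on the ordinary problem (1), when $U$ is a very long sum of well-conditioned terms with at most $d$ variables each (Corollary 2).

**Relations to existing work.** The closest algorithms are for multistage stochastic programming, where the random variables are exogenous. Scenario trees and nested stochastic approximation have costs exponential in $T$ [6, 7], and nested estimation is studied further in [8]. Zhang and Jaillet [9] and Cetin, Chen and Goldberg [10] instead run a gradient method on policies and evaluate it recursively. As observed in [10], $K$ iterations generate about $T^K$ recursive calls when all stages interact, and that paper avoids this growth for packing problems by subsampling. Our result shows that $T^{\Omega(K)}$ is unavoidable in general at fixed $\kappa$. We know of no earlier superpolynomial lower bound at bounded condition number, either for (2) or for multistage programs, to which Appendices C.1–C.2 apply directly.

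Our algorithm combines two known devices. One is Peaceman–Rachford splitting [11], in a form close to progressive hedging [12]. The other is multilevel Picard iteration [13]. The new step is Proposition 1, which brings integration layers into this framework. The lower bound draws on Shamir's secret sharing [14], the soundness argument of the sum-check protocol [15], and Nesterov's chain-structured hard function [16].

Section 2 gives the background and Section 3 the algorithm. Section 4 states the bounds, whose proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. A function $F$ is *$\kappa$-regular* if it is $1$-strongly convex and $\nabla F$ is $\kappa$-Lipschitz. For $\kappa>1$ we set

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad 1-q\ge\frac1{\sqrt\kappa},\qquad \log\frac1q\ge\frac2{\sqrt\kappa}.
$$

The letter $C$ denotes absolute constants.

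## 2 Technical Background

### 2.1 Elimination of blocks

Write $z=(z_1,\dots,z_{2T})=(\theta_1,x_1,\dots,\theta_T,x_T)$, and let $\nabla_j$ be the gradient in block $j$. Put $U_{2T}=U$ and

$$
U_{j-1}(z_{<j})=\begin{cases}-\log\int e^{-U_j(z_{\le j})}\,dz_j,& j\text{ even},\\[2pt] \min_{z_j}U_j(z_{\le j}),& j\text{ odd}.\end{cases}
$$

Generate a random vector $Z$ block by block. For odd $j$, let $Z_j$ minimise $U_j(Z_{<j},\cdot)$. For even $j$, draw $Z_j$ from the density proportional to $e^{-U_j(Z_{<j},\cdot)}$.

**Lemma 1.** *If $U$ is $\kappa$-regular, so is every $U_j$. The odd blocks of $Z$, as functions of the earlier even blocks, attain the maximum in (2), and $\bar\theta_\star=Z_1=\arg\min U_1$ is unique. Moreover $\mathbb E|Z|^2<\infty$ and*

$$
\mathbb E[\nabla_jU(Z)\mid Z_{\le j}]=\nabla_jU_j(Z_{\le j}), \tag{3}
$$

*which vanishes for odd $j$.*

*Proof.* See Appendix A.1.

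### 2.2 The Langevin diffusion as a function of its noise

Let $W=(W_s)_{s\ge0}$ be a Brownian motion, with $s$ measuring time into the past. Its shift is $W^{+s}=W_{s+\cdot}-W_s$.

**Lemma 2.** *For each $\kappa$-regular $F$ there is a measurable map $X_F$ such that $X_F(W)$ has density proportional to $e^{-F}$ and, for each $\lambda>0$, almost surely*

$$
X_F(W)=\sqrt2\int_0^\infty e^{-\lambda s}\,dW_s+\int_0^\infty\lambda e^{-\lambda s}\big(\mathrm{id}-\lambda^{-1}\nabla F\big)\big(X_F(W^{+s})\big)\,ds. \tag{4}
$$

*Proof.* See Appendix A.2.

## 3 A Multilevel Particle Algorithm

### 3.1 A fixed-point equation

From now on $W=(W^1,\dots,W^T)$ contains one independent Brownian motion for each latent layer. We realise $Z$ as a function of $W$ by taking $Z_{2t}=X_F(W^t)$ with $F=U_{2t}(Z_{<2t},\cdot)$. Then $Z$ belongs to the Hilbert space $\mathcal H$ of square-integrable $\mathbb R^d$-valued functions of $W$, whose norm we denote by $\|\cdot\|$.

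Fix $\lambda\ge1$. Define $\xi\in\mathcal H$ by $\xi_{2t-1}=0$ and $\xi_{2t}=\sqrt2\int_0^\infty e^{-\lambda s}dW^t_s$, so that $\|\xi\|^2\le d$. Draw a *seed*, consisting of an independent copy $\widetilde W$ of $W$ and an exponential time $\zeta$ of rate $\lambda$. The seed gives the particle $W$ one offspring per block:

$$
\begin{aligned}
\Gamma_{2t-1}W&=(W^1,\dots,W^{t-1},\widetilde W^t,\widetilde W^{t+1},\dots,\widetilde W^T),\\
\Gamma_{2t}W&=(W^1,\dots,W^{t-1},(W^t)^{+\zeta},\widetilde W^{t+1},\dots,\widetilde W^T).
\end{aligned}
$$

For $f\in\mathcal H$, put $(\widehat Pf)_j(W)=f_j(\Gamma_jW)$, and let $Pf$ be the mean of $\widehat Pf$ over the seed. Each $\Gamma_jW$ has the law of $W$. Hence $\mathbb E\|\widehat Pf\|^2=\|f\|^2$ and $\|P\|\le1$.

**Proposition 1.** *The operator $2P-I$ is an isometry of $\mathcal H$. If $U$ is $\kappa$-regular, then*

$$
Z=\xi+P\big(Z-\lambda^{-1}\nabla U(Z)\big). \tag{5}
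$$

*Proof.* See Appendix B.1.

Equation (5) involves only $U$. The intermediate potentials $U_j$ have disappeared.

### 3.2 A splitting scheme

Take $\lambda=\sqrt\kappa$, and define

$$
\operatorname{prox}(v)=\arg\min_z\Big\{U(z)+\frac\lambda2|z-v|^2\Big\},\qquad \Phi(v)=2\operatorname{prox}(v)-v .
$$

For $v_\star=Z+\lambda^{-1}\nabla U(Z)$ we have $\Phi(v_\star)=Z-\lambda^{-1}\nabla U(Z)$. Thus (5) becomes

$$
v_\star=2\xi+(2P-I)\Phi(v_\star),\qquad Z=\tfrac12\big(v_\star+\Phi(v_\star)\big). \tag{6}
$$

The map $\Phi$ is $q$-Lipschitz (Appendix B.3), so (6) contracts at the accelerated rate.

**Algorithm 1** (parameters $n,N,\ell$).

1. To compute $\widehat\Phi(v)$, start at $z=0$, take $\ell$ gradient steps of size $2/(1+\kappa+2\lambda)$ on the proximal objective, and return $2z-v$.
2. Define random elements of $\mathcal H$ by $v_0=0$ and, for $l\ge1$,
$$
v_l=2\xi+\sum_{i=1}^{l-1}\frac1{N^{l-i}}\sum_{a=1}^{N^{l-i}}(2\widehat P_{i,a}-I)\Big[\widehat\Phi\big(v_i^{(a)}\big)-\widehat\Phi\big(\tilde v_{i-1}^{(a)}\big)\Big]. \tag{7}
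$$
Here $\widehat P_{i,a}$, $v_i^{(a)}$ and $\tilde v_{i-1}^{(a)}$ are mutually independent copies of $\widehat P$, $v_i$ and $v_{i-1}$.
3. Draw $W$ and evaluate $v_n(W)$ recursively. Output the first block of $\frac12\big(v_n(W)+\widehat\Phi(v_n(W))\big)$.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

**A1.** *The potential $U$ is $\kappa$-regular, where $\kappa>1$.*

**A2.** $\nabla U(0)=0$.

A1 is the strong convexity and smoothness assumption of [4], after rescaling so that $\mu=1$ and $L=\kappa$. A2 places the joint mode at the origin.

A query at $z$ returns $U(z)$ and $\nabla U(z)$. Let $Q(d,T,\kappa,\varepsilon)$ be the smallest query budget with which a randomised algorithm achieves $\mathbb E|\hat\theta-\bar\theta_\star|^2\le\varepsilon^2$ for all $U$ satisfying A1–A2, of total dimension at most $d$ and depth at most $T$. Computation between queries is free.

### 4.2 The proof strategy

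For the upper bound, (6) needs about $\log d/\log(1/q)$ iterations. The multilevel sum (7) ensures that each iteration multiplies the cost by $O(TN)$, where $N$ depends only on $\kappa$.

For the lower bound, we hide a secret in the leaves of a tree whose branches are chosen by the signs of the latent variables. A chain of convex links carries the secret to the first layer. At fixed $\kappa$, each link attenuates the signal by a constant factor, so there is room for only $O(\log d)$ links. A bounded number of links must therefore multiply the query cost by a power of $T$.

Selecting one share out of many in a single link would need a linear map of large norm. We instead spread the secret over many rows and halve all rows in the same link, each row using a coin from a different layer. Recovering a row then requires branching at its own layers. A polynomial mask ensures that recovering a few rows reveals nothing.

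### 4.3 Complexity bounds

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. If*

$$
d\ge d_0,\qquad 1+d^{-c}\le\kappa\le d^{c},\qquad(\kappa\log d)^2\le T\le d,\qquad 0<\varepsilon\le d^{1/4},
$$

*then*

$$
\log Q(d,T,\kappa,\varepsilon)\ge c\,\frac{\log d\,\log T}{\log(1/q)\,\log(2\kappa)}.
$$

*The bound also holds for $C^\infty$ potentials when each query returns all derivatives.*

*Proof.* See Appendices C.1–C.4.

**Theorem 2.** *Assume A1–A2, let $0<\varepsilon\le\sqrt d$, and put*

$$
K=\frac{\log(2\sqrt{\kappa d}/\varepsilon)}{\log(1/q)},\quad n=\lfloor2K\rfloor+1,\quad N=\Big\lceil\frac{73\sqrt\kappa}q\Big\rceil,\quad \ell=n+1+\lceil\sqrt\kappa\log(16\kappa)\rceil .
$$

*Algorithm 1 achieves $\mathbb E|\hat\theta-\bar\theta_\star|^2\le\varepsilon^2$ with at most*

$$
\frac{4\ell\kappa d}{\varepsilon^2}\,\big(600\sqrt\kappa\,T\big)^{2K}
$$

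*gradient queries.*

*Proof.* See Appendix B.3.

**Corollary 1.** *In the range of Theorem 1, with $\varepsilon\ge1/d$:*

1. *For fixed $\kappa>1$, we have $Q=d^{\Theta(\log T)}$.*
2. *For $\kappa\ge2$, we have $\sqrt\kappa\log T/(C\log\kappa)\le\log_dQ\le C\sqrt\kappa\log T$.*

*Moreover, for a sequence $\kappa_d>1$, the quantity $Q(d,d,\kappa_d,1)$ is polynomially bounded if and only if $\kappa_d\le1+d^{-\Omega(1)}$.*

*Proof.* In this range Theorem 2 gives $\log_dQ\le C+C\log T/\log(1/q)$. Together with Theorem 1, this proves the first two claims. If $\kappa_d\le1+d^{-\Omega(1)}$, then $K=O(1)$ and Theorem 2 is polynomial. Otherwise $\kappa_d-1\ge d^{-o(1)}$ along a subsequence. Theorem 1, applied with $\min(\kappa_d,2)$, then gives $\log_dQ\to\infty$ along it. ∎

**Theorem 3.** *Assume A1–A2 and let $0<\varepsilon\le\sqrt d$. Suppose each $\nabla_jU$ depends only on a known set of at most $w$ blocks. Then $(\kappa\sqrt d/\varepsilon)^{C_\kappa\log(2w)}$ queries suffice for accuracy $\varepsilon$, where $C_\kappa$ depends only on $\kappa$.*

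*Proof.* See Appendix B.4.

| Model | Queries |
|---|---|
| One layer [4] | $d^{O(1)}$ |
| Any depth, at most $w$ interactions per block | $d^{O(\log 2w)}$ |
| Depth $(\kappa\log d)^2\le T\le d$, arbitrary interactions | $d^{\Theta(\log T)}$ |
| Unrestricted depth and interactions | $d^{\Theta(\log d)}$ |

*Table 1. Query complexity under A1–A2, for fixed $\kappa>1$ and $\varepsilon=1$.*

Finally, we return to the ordinary problem (1), with a potential that is a sum over observations.

**Corollary 2.** *Fix $\kappa>1$. Consider potentials $U=\sum_{i=1}^MV_i(\theta,x_{I_i})$, with $M$ unrestricted and the index sets $I_i$ known. Suppose each $V_i$ is a $\kappa$-regular function of at most $d$ variables and $|\nabla V_i(0)|\le d$. Any algorithm that queries one term at a time and solves (1) to accuracy $1$ needs $d^{\Omega(\log d)}$ queries in the worst case.*

*Proof.* See Appendix C.5.

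## 5 Conclusions

Joint strong log-concavity gives polynomial MMLE for one layer and, at fixed condition number, for sparsely connected layers of any depth. For densely connected nonparametric layers it gives quasi-polynomial complexity, and this cannot be improved at any fixed $\kappa>1$.

Our bounds leave a factor $\log\kappa$ in the exponent when $\kappa$ grows, and we have no matching lower bound for $T<(\kappa\log d)^2$. They are worst-case statements about unrestricted layer maps, and do not address maps confined to a parametric family.

## References

[1] J. Kuntz, J. N. Lim, A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. AISTATS, 2023.

[2] Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston, S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. ESAIM: Probability and Statistics, 2025.

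[3] J. N. Lim, J. Kuntz, S. Power, A. M. Johansen. Momentum particle maximum likelihood. ICML, 2024.

[4] P. F. Valsecchi Oliva, Ö. D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

[5] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[6] A. Shapiro, A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[7] G. Lan, Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. Mathematical Programming, 2021.

[8] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[9] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[10] S. Cetin, Y. Chen, D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

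[11] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis, 1979.

[12] R. T. Rockafellar, R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. Mathematics of Operations Research, 1991.

[13] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. Proceedings of the Royal Society A, 2020.

[14] A. Shamir. How to share a secret. Communications of the ACM, 1979.

[15] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. Journal of the ACM, 1992.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] A. Prékopa. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum, 1973.

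# Appendix

## A Preliminary results

### A.1 Proof of Lemma 1

Suppose $U_j$ is $\kappa$-regular. The function $U_j-\frac12|z_{<j}|^2$ is jointly convex. Partial minimisation preserves convexity. So does the operation $-\log\int e^{-(\cdot)}dz_j$, because marginals of log-concave functions are log-concave [17].

For fixed $z_j$, the function $U_j-\frac\kappa2|z_{<j}|^2$ is concave in $z_{<j}$. Both operations preserve this property, the second by Hölder's inequality. Hence $U_{j-1}$ is $\kappa$-regular.

By backward induction, the integral in (2) is at most $e^{-U_1(\vartheta_1)}$, with equality when each later odd block minimises the corresponding $U_j$. This proves the claims about the maximiser.

The minimiser of $U_j(z_{<j},\cdot)$ has norm at most $|\nabla U_j(0)|+\kappa|z_{<j}|$. A $1$-strongly log-concave law has second moment about its mode at most its dimension. By induction, $\mathbb E|Z|^2<\infty$.

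For $i>j$, the envelope theorem ($i$ odd) or differentiation under the integral ($i$ even) gives

$$
\nabla_jU_{i-1}(Z_{<i})=\mathbb E[\nabla_jU_i(Z_{\le i})\mid Z_{<i}].
$$

The tower property yields (3). ∎

### A.2 Proof of Lemma 2

Let $Y^a$ solve $dY_t=-\nabla F(Y_t)dt+\sqrt2\,d(-W_{-t})$ on $[-a,0]$, with $Y^a_{-a}=0$. Strong convexity bounds its second moments uniformly in $a$ and $t$. It also gives $|Y^a_0-Y_0^{a'}|\le e^{-a}|Y^{a'}_{-a}|$ for $a'>a$.

Thus $Y_0^a$ converges in $L^2$, and almost surely along the integers. Call the limit $X_F(W)$. Its law is the invariant law of the diffusion, which is proportional to $e^{-F}$. The construction is jointly measurable in $W$ and in the parameters $z_{<j}$ when $F=U_j(z_{<j},\cdot)$.

Since $Y^a_{-s}(W)=Y_0^{a-s}(W^{+s})$, we also have $Y^a_{-s}\to X_F(W^{+s})$ in $L^2$. Variation of constants gives

$$
Y_0^a=\sqrt2\int_0^ae^{-\lambda s}dW_s+\int_0^a\lambda e^{-\lambda s}(\mathrm{id}-\lambda^{-1}\nabla F)(Y^a_{-s})\,ds.
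$$

Dominated convergence in $L^2$ gives (4). ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 1

Let $\mathcal F_t=\sigma(W^1,\dots,W^t)$. On block $2t-1$, the operator $P$ is conditional expectation given $\mathcal F_{t-1}$. On block $2t$ we have $(Pf)_{2t}=\mathbb E_\zeta\, g^{+\zeta}$, where $g=\mathbb E[f_{2t}\mid\mathcal F_t]$ and the superscript shifts only $W^t$.

The isometry claim is equivalent to $\|Pf\|^2=\langle f,Pf\rangle$. On odd blocks this holds because $P$ is an orthogonal projection. On even blocks, let $\zeta'$ be an independent copy of $\zeta$. Shifts preserve Wiener measure, and $|\zeta-\zeta'|$ has the law of $\zeta$. Therefore

$$
\|(Pf)_{2t}\|^2=\mathbb E\langle g^{+\zeta},g^{+\zeta'}\rangle=\mathbb E\langle g,g^{+|\zeta-\zeta'|}\rangle=\langle f_{2t},(Pf)_{2t}\rangle .
$$

Now take $f=Z-\lambda^{-1}\nabla U(Z)$. The blocks after $j$ depend on $\mathcal F_{\lfloor j/2\rfloor}$ only through $Z_{\le j}$, so (3) also holds conditionally on $\mathcal F_{\lfloor j/2\rfloor}$. For odd $j$ this gives $(Pf)_j=Z_j$.

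For $j=2t$ it gives $g=(\mathrm{id}-\lambda^{-1}\nabla F)(X_F(W^t))$, where $F=U_{2t}(Z_{<2t},\cdot)$. Shifting $W^t$ leaves $F$ unchanged, so block $2t$ of (5) is exactly (4). ∎

### B.2 The multilevel error

We state the estimate in a form that serves both upper bounds. In this lemma, $q\in(0,1)$ is arbitrary.

**Lemma B.1.** *Suppose $v_\star=b+A\Phi(v_\star)$ in $\mathcal H$, where $\|A\|\le1$, $\Phi$ is $q$-Lipschitz, $\Phi(0)=0$ and $\|v_\star\|\le D$. Let $\widehat A$ satisfy $\mathbb E\widehat Af=Af$ and $\mathbb E\|\widehat Af\|^2\le9\|f\|^2$. Assume that*

$$
|\widehat\Phi(v)-\Phi(v)|\le\eta|v|,\qquad2\eta\le(q^{3/4}-q)q^{n/2},\qquad N\ge\frac{73}{q(1-q)} .
$$

*Define $v_l$ by (7), with $b$ and $\widehat A$ in place of $2\xi$ and $2\widehat P-I$. Then, for $l\le n$,*

$$
e_l:=\big(\mathbb E\|v_l-v_\star\|^2\big)^{1/2}\le Dq^{l/2},\qquad r_l:=\big(\mathbb E\|\widehat\Phi(v_l)-\Phi(v_\star)\|^2\big)^{1/2}\le Dq^{l/2+3/4}.
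$$

*Proof.* We have $e_0\le D$. The bound on $e_l$ implies the bound on $r_l$, because $r_l\le qe_l+\eta(e_l+D)$.

Assume both bounds below level $l$. Since $\widehat\Phi(0)=0$, the mean of (7) telescopes to $b+A\,\mathbb E\widehat\Phi(v_{l-1})$. This is within $r_{l-1}$ of $v_\star$. The summands are independent, so

$$
e_l^2\le r_{l-1}^2+9\sum_{i=1}^{l-1}N^{i-l}(r_i+r_{i-1})^2\le D^2q^{l+1/2}\Big(1+\frac{36}{Nq-1}\Big).
$$

The last factor is at most $1+(1-q)/2\le q^{-1/2}$. ∎

### B.3 Proof of Theorem 2

*Contraction.* Let $\Delta z$ be the difference of two points and $\Delta g$ the difference of their gradients. By [16, Theorem 2.1.12],

$$
(1+\kappa)\langle\Delta g,\Delta z\rangle\ge\kappa|\Delta z|^2+|\Delta g|^2.
$$

As $\lambda^2=\kappa$, expanding the squares gives $|\lambda\Delta z-\Delta g|\le q|\lambda\Delta z+\Delta g|$. Thus $\Phi$ is $q$-Lipschitz. By A2, $\Phi(0)=0$. Equation (6) now gives

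$$
\|v_\star\|\le\frac{2\sqrt d}{1-q}\le2\sqrt{\kappa d}=:D.
$$

*Accuracy.* Each inner gradient step contracts by the factor $(\kappa-1)/(1+\kappa+2\lambda)=q$. Since $|\operatorname{prox}(v)|\le|v|$, we may take $\eta=2q^\ell$. We have $q^{3/4}-q\ge q/(4\sqrt\kappa)$, so the choices of $\ell$ and $N$ meet the conditions of Lemma B.1. The first block of $Z$ is the constant $\bar\theta_\star$. Hence the output has error at most $(e_n+r_n)/2\le Dq^{n/2}\le\varepsilon$.

*Cost.* Let $c_l$ count the calls to $\widehat\Phi$ needed to evaluate $\widehat\Phi(v_l)$ at one particle. Applying $2\widehat P-I$ takes $2T+1\le3T$ evaluations. So $c_0=0$, $c_1=1$ and

$$
c_l\le1+3T\sum_{i=1}^{l-1}N^{l-i}(c_i+c_{i-1}). \tag{8}
$$

Induction gives $c_l\le(8TN)^{l-1}$. Indeed, for $l\ge2$ the right side is then at most $1+\frac{6T}{8T-1}(8TN)^{l-1}$.

Each call makes $\ell$ queries. The theorem follows from $n-1\le2K$, $N\le74\sqrt\kappa/q$ and $q^{-2K}=4\kappa d/\varepsilon^2$. ∎

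### B.4 Proof of Theorem 3

Apply Lemma B.1 directly to (5), with

$$
\lambda=\tfrac{1+\kappa}2,\qquad b=\xi,\qquad \widehat A=\widehat P,\qquad\widehat\Phi=\Phi=\mathrm{id}-\lambda^{-1}\nabla U.
$$

The Lipschitz constant is now $q'=(\kappa-1)/(\kappa+1)$, and we may take $\eta=0$ and $D=\kappa\sqrt d$. Choose $N=\lceil73/(q'(1-q'))\rceil$ and $n=\lfloor2\log(D/\varepsilon)/\log(1/q')\rfloor+1$. The first block of $v_n(W)$ then has error at most $\varepsilon$.

Evaluate one block at a time, keeping the seeds of each random function fixed. One block of $\Phi(v_l)(W)$ needs one query and at most $w$ blocks of $v_l(W)$. Each of those needs one block of each summand, at one offspring. So (8) holds with $w$ in place of $T$, and the cost is at most $(8wN)^{n-1}$. ∎

## C Proofs of the lower bounds

Assume the hypotheses of Theorem 1. For a small absolute constant $c_0$, set

$$
k=\lceil\log_2(8\sqrt\kappa)\rceil,\quad \nu=\lfloor T^{1/500}\rfloor,\quad R=2^k\nu,\quad n=\Big\lfloor\frac{c_0\log d}{\log(1/q)\log(2\kappa)}\Big\rfloor .
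$$

Put $\delta=2^{2-k}\le1/(2\sqrt\kappa)$. Let $\mathbb F$ be a prime field with $2R<|\mathbb F|\le4R$.

### C.1 A secret sharing scheme

Consider a tree of height $n$ in which the children of each node are indexed by $r=(r_1,\dots,r_R)\in[2^k]^R$. Every node holds a secret in $\mathbb F^R$. The root secret is uniform.

At each internal node, independently draw a uniform polynomial $f$ over $\mathbb F$ of degree less than $2\nu$. Also draw an independent uniform $g_i(r_{<i})\in\mathbb F$ for each row $i\in[R]$ and each prefix $r_{<i}$. If the node holds $s$, its child $r$ holds

$$
s^r_i=s_i+f(i)+r_i\,f(R+i)+r_i^2\,g_i(r_{<i}),\qquad i\in[R]. \tag{9}
$$

**Lemma C.1.** *If an algorithm reads the secrets of fewer than $(\nu+2)^n$ leaves, its output is independent of the root secret.*

*Proof.* First fix at most $\nu+1$ children of one node. Call row $i$ *exposed* if two of these children agree on $r_{<i}$ and differ at $r_i$. The number of distinct prefixes increases at every exposed row, so at most $\nu$ rows are exposed.

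Given $(s,f)$, the rows of (9) are independent. In an unexposed row, every prefix has a single continuation $r_i\ne0$, and its entry is masked by its own uniform term $r_i^2g_i(r_{<i})$. The law of that row does not depend on $(s,f)$.

The exposed rows depend on $(s,f)$ only through the pairs $(s_i+f(i),f(R+i))$. These involve at most $2\nu$ distinct evaluations of $f$, so they are jointly uniform for every $s$. Hence the joint law of the secrets of these children does not depend on $s$.

We next show, by induction on the height $n$, that the joint law of any fixed set of fewer than $(\nu+2)^n$ leaves does not depend on the root secret. For $n=0$ the set is empty. For $n\ge1$, call a child of the root *heavy* if its subtree contains at least $(\nu+2)^{n-1}$ of the chosen leaves. There are at most $\nu+1$ heavy children.

Given the secrets of all children, the subtrees are independent. By induction, the law of the chosen leaves below a child that is not heavy does not depend on its secret. By the first part, the joint law of the heavy children's secrets does not depend on the root secret. This completes the induction.

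Finally, fix the random seed of an adaptive algorithm. Any given transcript occurs exactly when a fixed set of leaves takes fixed values. Its probability therefore does not depend on the root secret. ∎

For $s,g\in\mathbb F^R$ and a polynomial $f$ of degree less than $2\nu$, define the $R\times2^k$ table

$$
\mathsf T(s,f,g)_{i,r}=s_i+f(i)+rf(R+i)+r^2g_i .
$$

Let $\Delta$ denote relative Hamming distance.

**Lemma C.2.** *For any two such triples,*

$$
\Delta\big(\mathsf T(s,f,g),\mathsf T(\tilde s,\tilde f,\tilde g)\big)\ge(1-\delta)\,\Delta(s,\tilde s).
$$

*Proof.* In each row, the difference is a polynomial in $r$ of degree at most two. If it is nonzero, it vanishes on at most a fraction $2^{1-k}$ of the row. If $f=\tilde f$, it is nonzero whenever $s_i\ne\tilde s_i$. If $f\ne\tilde f$, its linear coefficient vanishes in fewer than $2\nu=2^{1-k}R$ rows, so the distance is at least $(1-2^{1-k})^2\ge1-\delta$. ∎

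### C.2 A well-conditioned convex decoder

Fix all the random choices of Appendix C.1. Writing each $r_i$ as $k$ bits identifies a leaf with a string $b\in\{0,1\}^{T_0}$, where $T_0=nRk$. We regard $b$ as a sequence of fair coins.

For a word $\omega$ of length $L$ over $\mathbb F$, let $e(\omega)\in\mathbb R^{L|\mathbb F|}$ be the concatenation of the indicator vectors of its letters, divided by $\sqrt L$. Then $\langle e(\omega),e(\tilde\omega)\rangle=1-\Delta(\omega,\tilde\omega)$.

**The chain.** Put $m=n(k+1)$. We define unit vectors $h_0,\dots,h_m$ along the path $b$, and assign a *time* to each of their coordinates. The vector $h_0$ is $e(\text{root secret})$ and has time $0$.

At the node of depth $j<n$, form the table $\mathsf T(s,f,(g_i(r_{<i}))_i)$. For $0\le a\le k$, keep in each row $i$ those columns whose first $a$ bits agree with $r_i$. Let $h_{j(k+1)+1+a}$ be the image of this word under $e$, and give its row $i$ the time $jRk+(i-1)k+a$. For $a=k$ the word is the child's secret. In particular, $h_m$ encodes the secret of the leaf $b$.

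Call a function of $b$ *adapted* if each coordinate of time $t$ depends only on $b_{\le t}$. Every $h_l$ is adapted. Let $\Pi$ replace each coordinate of time $t$ by its conditional mean given $b_{\le t}$. The link from $l-1$ to $l$ is of one of two kinds:

- A *coding link* goes from a secret to its full table.
- A *halving link* has $h_l=A_l(b)h_{l-1}$. The map $A_l(b)$ keeps, in each row, the half selected by the coin that immediately follows the row's time, and multiplies it by $\sqrt2$.

The maps $A_l(b)$ do not depend on the secrets, and they satisfy

$$
\|A_l\|=\sqrt2,\qquad\Pi(A_l^\top h_l)=h_{l-1}. \tag{10}
$$

**The cost.** Set

$$
\sigma=\frac{\kappa-1}{50},\qquad\tau=\frac{\min(\sigma,\sqrt\sigma)}2,\qquad\rho^2=\frac{(1-\delta)\,\tau(\sigma-\tau)}{(1+\tau)(\sigma+1+\tau)},\qquad a_l=\rho^{m-l}.
$$

Also put $\gamma=(1+\tau)\rho/\tau$ and $\sigma'=\tau/(1-\gamma\rho)$. Since $\gamma\rho\le1-\tau/\sigma$, we have $0<\sigma'\le\sigma$. Substitution gives $\gamma^2\le1$ if $\sigma\le1$, and $\gamma^2\le(1+\tau)/\tau\le3$ if $\sigma\ge1$.

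For a coding link, let $\mathcal C_l$ be the convex hull, over all triples $(s,f,g)$, of the points

$$
\Big(\frac{\sigma+1+\tau}\sigma\,a_{l-1}\,e(s),\ \ \frac{\sigma-\tau}\sigma\,a_l\,e\big(\mathsf T(s,f,g)\big)\Big).
$$

Let $H(v)=|v|^2/2$ for $|v|\le1$, and $H(v)=|v|-1/2$ otherwise. For $u=(u_0,\dots,u_m)$, with $u_l$ in the space of $h_l$, define $G_b=G^0+G_b^1$ by

$$
\begin{aligned}
G^0(u)&=\tfrac12|u|^2+\tfrac\tau2|u_0|^2+\tfrac\sigma2\sum_{l\text{ coding}}\operatorname{dist}^2\big((u_{l-1},u_l),\mathcal C_l\big),\\
G^1_b(u)&=\sigma'\sum_{l\text{ halving}}H\big(u_l-\gamma A_l(b)u_{l-1}\big)-(1+\tau)\langle u_m,h_m(b)\rangle .
\end{aligned}
$$

The secrets enter $G_b$ only through the leaf $b$. Each link term is convex with a $7\sigma$-Lipschitz gradient, and each $u_l$ belongs to at most two links. Hence

$$
G^0+\alpha G_b^1\ \text{ is }(1+15\sigma)\text{-regular for every }\alpha\in[0,1]. \tag{11}
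$$

**Proposition C.3.** *Let $u^\star_l(b)=a_lh_l(b)$. Then $\Pi\nabla G_b(u^\star(b))=0$. Consequently, every adapted $u$ satisfies*

$$
\mathbb E\,G_b(u)\ge\mathbb E\,G_b(u^\star)+\tfrac12\mathbb E|u-u^\star|^2. \tag{12}
$$

*Proof.* We claim that, after applying $\Pi$, link $l$ contributes

$$
\big(-(1+\tau)a_{l-1}h_{l-1},\ \tau a_lh_l\big) \tag{13}
$$

to the gradient in $(u_{l-1},u_l)$.

For a halving link, the argument of $H$ is $(1-\gamma\rho)a_lh_l$, which has norm at most one. The gradient is $(-\gamma\tau a_lA_l^\top h_l,\ \tau a_lh_l)$. By (10), its image under $\Pi$ is (13).

For a coding link, let $V$ be the generating point of $\mathcal C_l$ given by the true triple $(s,f,g)$ along $b$. Then $\sigma\big((u^\star_{l-1},u^\star_l)-V\big)$ equals (13). For any generating point $\widetilde V$, the inner product of (13) with $\widetilde V-V$ is

$$
\frac{a_l^2\,\tau(\sigma-\tau)}\sigma\Big[(1-\delta)\Delta(s,\tilde s)-\Delta\big(\mathsf T(s,f,g),\mathsf T(\tilde s,\tilde f,\tilde g)\big)\Big].
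$$

This is nonpositive by Lemma C.2. So $V$ is the projection of $(u^\star_{l-1},u^\star_l)$ onto $\mathcal C_l$, and the gradient of the link is (13).

Now sum the contributions at $u_l$. The term $\frac12|u|^2$ gives $a_lh_l$. Link $l$, or the term $\frac\tau2|u_0|^2$ when $l=0$, gives $\tau a_lh_l$. Link $l+1$, or the linear term when $l=m$, gives $-(1+\tau)a_lh_l$. The total is zero.

Thus $\mathbb E\langle\nabla G_b(u^\star),u-u^\star\rangle=0$ for adapted $u$, and strong convexity gives (12). ∎

**Sizes.** Put $B=d^{1/100}$. Choose $c_0$ small, then $c\le1/500$ small, then $d_0$ large. We claim that

$$
n\ge1,\qquad T_0+1\le T,\qquad\max\{\dim u,\ T_0+1,\ m,\ \kappa,\ 1/\sigma,\ 1/a_0\}\le B. \tag{14}
$$

If $\sigma\le1$, then $\rho^2\ge\sigma^2/30$. If $\sigma\ge1$, then $\log(1/\rho)\le\delta+3/\sqrt\sigma$. In both cases $\log(1/\rho)\le C\log(1/q)$. Since $k+1\le C\log(2\kappa)$, a small $c_0$ gives $1/a_0=\rho^{-m}\le B$ and $m\le\sqrt\kappa\log d$.

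Next, $R\le16\sqrt\kappa\,\nu$. Therefore

$$
T_0\le16\kappa\nu\log d\le16T^{1/2+1/500},\qquad \dim u\le(m+1)R2^k|\mathbb F|\le C\kappa^2\nu^2\log d .
$$

Finally, $\kappa,\nu\le d^{1/500}$, $1/\sigma\le50d^c$, and $\log(1/q)\log(2\kappa)\le C(1+c\log d)$. These bounds prove (14).

### C.3 Embedding in a log-concave model

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For $x\in\mathbb R^{T_0+1}$, let $b(x)$ record the signs of the first $T_0$ coordinates. Define

$$
\psi(x)=\prod_{t\le T_0}\varphi(B^{10}|x_t|),\qquad\chi(u)=1-\varphi(|u|/B^4),\qquad S=B^{-20},
$$

$$
\Psi(u,x)=G^0(u)+\chi(u)\psi(x)G^1_{b(x)}(u),\qquad U(\theta,x)=\tfrac12|x|^2+S^2\,\Psi(\theta/S,x). \tag{15}
$$

The block $\theta_{t+1}$ consists of the coordinates of time $t$. This model has depth $T_0+1$ and dimension at most $2B$. All implied constants below are absolute.

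**Conditioning.** The function $\psi$ vanishes near the points where $b(x)$ jumps. Hence $\nabla U$ is locally Lipschitz, and it suffices to bound the Hessian almost everywhere.

By (14), $|\nabla G_b^1|\le B^2$ and $|G^1_b(u)|\le B^2|u|$. It follows that

$$
\chi G^1_b=O(B^6),\qquad\nabla(\chi G_b^1)=O(B^2),\qquad\nabla^2(\chi G^1_b)-\chi\nabla^2G_b^1=O(B^{-2}).
$$

Also $\nabla\psi=O(B^{11})$ and $\nabla^2\psi=O(B^{21})$. So the mixed block of $\nabla^2U$ is $O(B^{-7})$, and its $x$-block is $I+O(B^{-13})$. Together with (11), this gives

$$
(1-1/B)I\preceq\nabla^2U\preceq(1+15\sigma+1/B)I. \tag{16}
$$

Since $1/B\le\min(\sigma,1/2)$, the ratio of these bounds is at most $1+34\sigma\le\kappa$. The joint mode is $(S\arg\min G^0,0)$, which does not depend on the secrets.

**Locality.** On the open ball of radius $B^{-10}/2$ about $(\theta,x)$, the function $U$ depends on the secrets only through the leaf $b(x)$. Indeed, $\psi$ vanishes at every point of that ball with a different sign pattern.

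**The maximiser.** Let $S\hat u(x)$ be the optimal layer maps from Lemma 1. We show that

$$
|\hat u_0-a_0h_0|\le a_0/10. \tag{17}
$$

The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal C_l)$ is the identity minus the projection onto $\mathcal C_l$. Thus $\nabla_u\Psi=\Lambda u+O(B^2)$ everywhere, for a fixed diagonal matrix $\Lambda\succeq I$. Applying (3) to the odd blocks shows that each coordinate of $\hat u$ is $O(B^2)$ almost surely. The latent blocks of $Z$ have a positive joint density, so $|\hat u(x)|\le B^3$ for almost every $x$.

The same bound holds for $u^\star$. On $\{|u|\le B^3\}$ we have $\chi=1$, $|G^1_b|\le B^5$ and $|\Psi|\le B^8$.

Now let $x$ be standard Gaussian. The maps $Su^\star(b(x))$ are admissible in (2), so

$$
\mathbb E\,e^{-S^2\Psi(\hat u,x)}\ge\mathbb E\,e^{-S^2\Psi(u^\star,x)} .
$$

The inequalities $1-t\le e^{-t}\le1-t+t^2$ for $|t|\le1$ give

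$$
\mathbb E\Psi(\hat u,x)\le\mathbb E\Psi(u^\star,x)+S^2B^{16}.
$$

Moreover $\mathbb P(\psi\ne1)\le T_0B^{-10}\le B^{-9}$. Replacing $\Psi$ by $G_{b(x)}$ therefore changes each expectation by at most $B^{-4}$.

Given $x_{\le t}$, the later signs are still independent fair coins. The proof of (12) thus applies to $\hat u$, and yields $\frac12\mathbb E|\hat u-u^\star|^2\le3B^{-4}$. Since $\hat u_0$ is constant in $x$ and $a_0\ge1/B$, this proves (17).

### C.4 Proof of Theorem 1

Draw the secrets as in Appendix C.1, and suppose an algorithm makes fewer than $(\nu+2)^n$ queries to (15). By locality, each query can be answered by reading one leaf. By Lemma C.1, the output is independent of $h_0$.

For every fixed vector $v$,

$$
\mathbb E|v-h_0|^2\ge1-|\mathbb Eh_0|^2=1-1/|\mathbb F|\ge1/2 .
$$

With (17), this shows that the root-mean-square error is at least $(2^{-1/2}-0.1)Sa_0\ge0.6B^{-21}$.

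To obtain a $C^\infty$ instance, convolve $U$ with a symmetric mollifier of very small radius $r$. This preserves (16), locality on a smaller ball, and the independence of the mode from the secrets. It changes $U$, and hence $U_1$, by at most $\kappa r^2$ uniformly. By strong convexity, it moves $\bar\theta_\star$ by $O(r\sqrt\kappa)$, which we make negligible.

Translate the mode to the origin and multiply the coordinates by $\sqrt{1-1/B}$. The resulting instance satisfies A1–A2, and the error is still at least $B^{-21}/2$.

Finally, take the direct sum of $J=\lfloor d/(2B)\rfloor$ independent instances, concatenating corresponding blocks. Both elimination operations decouple over the instances. A query to the sum reads at most one leaf of each instance, so the preceding bound applies to each one, conditionally on all the others. Squared errors add, and hence

$$
\mathbb E|\hat\theta-\bar\theta_\star|^2\ge\frac{J}{4B^{42}}\ge\frac{d^{0.57}}{16}>d^{1/2}\ge\varepsilon^2 .
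$$

The algorithm therefore fails on some instance, and $Q\ge(\nu+2)^n\ge T^{n/500}$. Since $n\ge1$, the floor in its definition loses at most a factor of two. This proves the theorem. ∎

### C.5 Proof of Corollary 2

Use Appendices C.1–C.2 with $T=d$. Let $\theta$ consist of the coordinates of time $0$. For each coordinate of time $t\ge1$ and each prefix $b_{\le t}$, introduce one latent variable. There are $M=2^{T_0}$ terms,

$$
V_b=B^6\,G_b(\,\cdot\,/B^3),
$$

each acting on the variables along the path $b$. They are $\kappa$-regular by (11), and $|\nabla V_b(0)|=O(B^5)\le d$. By (12), the joint minimiser of $U=\sum_bV_b$ is $B^3u^\star$.

Let $F_0(\theta)=\min_xU$ and $F(\theta)=-\log\int e^{-U}dx$. The Hessian of $U$ in $x$ lies between a fixed positive diagonal matrix and $\kappa$ times that matrix, and $\dim x\le MB$. Comparison with Gaussian integrals shows that $F-F_0$ has oscillation at most $\frac12MB\log\kappa$.

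The function $F_0$ is $M$-strongly convex. The minimisers of $F$ and $F_0$ are therefore within $\sqrt{B\log\kappa}\le B$ of each other. In particular, the $u_0$-part of $\bar\theta_\star$ is within $B$ of $B^3a_0h_0$.

A query to $V_b$ reads only the leaf $b$. By Lemma C.1, an algorithm with fewer than $(\nu+2)^n=d^{\Omega(\log d)}$ queries has root-mean-square error at least $B^2/\sqrt2-B>1$. ∎
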